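# The Price of Censored Feedback: Minimax Regret for Every Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under censored feedback, a decision maker learns an applicant's outcome only by admitting the applicant. We determine the cost of this restriction, up to logarithmic factors, for every class of deterministic or randomized admission policies, with exploration costs included. If applicants are IID or form an arbitrary fixed sequence, the minimax expected regret is the classical or sequential Rademacher complexity of the class, just as with full feedback. If the environment reacts to past admissions, the regret is governed by a new dimension, which measures shattering at small admission probabilities, and it can be polynomially larger. For classes whose dimension grows as $\alpha^{-p}$, the two optimal rates over $T$ rounds are $T^{\max\{1/2,\,1-1/p\}}$ and $T^{\max\{1/2,\,p/(p+1)\}}$. Some logarithmic loss is unavoidable: there are classes of Littlestone dimension $O(d)$ with regret $\Omega(\sqrt{dT\log(T/d)})$ even on IID data. Both sequential characterizations extend to contextual bandits with any fixed number of actions.

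## 1 Introduction

Learning theory measures the difficulty of a problem by the complexity of the class from which a decision rule is chosen. Rademacher complexity plays this role for IID data, and its sequential version does so for arbitrary data [1]. Both theories assume that every outcome is observed. In lending, hiring and admissions, outcomes are *censored*: a bank never finds out whether a rejected applicant would have repaid. It can explore by approving doubtful applications, but it pays for the resulting defaults.

Yang, Payani and Naghizadeh [2] bound the generalization error of a fixed threshold classifier in this setting, and describe a trade-off between that bound and the cost of exploration. They leave open a theory based on distribution-free complexity measures, covering general features and models that are updated as data arrive. The underlying question is the following. *When exploration is done optimally and its cost is counted, how much harder does censoring make learning a given class?*

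For deterministic classifiers the answer is known up to a logarithm [3, 4]. Randomized policies are the harder case. They include margin-based, kernel and individually fair (Lipschitz) rules, and they are the classes for which Rademacher complexity says more than VC dimension. Their full-feedback analysis relies on chaining, which combines approximations at many scales. Existing versions of chaining under partial feedback lose polynomial factors [5, 6, 7]. To our knowledge, it was not known whether these losses are real. We settle this for every class.

**Our approach.** We use two constructions. The first writes a policy as a *convex combination* of admission policies, one for each scale, with weights that do not depend on the policy. The learner draws one scale at random and uses it for the whole run. This recovers the full-feedback chaining bound whenever the data do not react to the learner.

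The second construction handles reactive environments. The learner forecasts each outcome and explores less as the forecast falls further below zero. A policy that admits unpromising applicants with sizable probability loses reward by doing so, and this loss offsets the error in evaluating it. The remaining error depends on how rich the class is near admission probability zero.

**Summary of findings and contributions.**

1. For every class, censoring increases the minimax expected regret by at most a polylogarithmic factor, both on fixed sequences (Theorem 1) and on IID data (Theorem 2).
2. A factor $\sqrt{\log T}$ is necessary for some classes (Theorem 3), so the upper bound of [4] for agnostic apple tasting cannot be improved in general. The expectation in Theorems 1 and 2 is also necessary (Proposition 1).
3. For reactive environments, we give upper and lower bounds for every class, which match up to logarithms and an additive $\sqrt T$ (Theorem 4). The upper bound holds with high probability.
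4. Theorems 1 and 4 extend to contextual bandits with $K$ actions (Theorem 5).

## 2 Related Works

Online classification with censored feedback was introduced as *apple tasting* by Helmbold, Littlestone and Long [8]. Bechavod et al. [3] reduce it to contextual bandits. Raman et al. [4] show that a binary class of Littlestone dimension $d$ has regret between $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log T})$. With full feedback the logarithm can be removed [9], and this was recently extended to multiclass problems [10]. We show that under censoring it cannot. Randomized policies are central to the selective labels literature [11] and to individual fairness [12].

Our work is closest to chaining under partial feedback. Cesa-Bianchi et al. [5] study Lipschitz policies under several feedback models. Foster and Krishnamurthy [6] study contextual bandits with margin-based policies of sequential entropy $\alpha^{-p}$. They obtain regret $\tilde O(T^{(p+2)/(p+4)})$ for $p\le2$ and $\tilde O(T^{p/(p+1)})$ for $p\ge2$. Bibaut, Chambaz and van der Laan [7] obtain $\tilde O(\sqrt T)$ for IID data and integrable sup-norm entropy. We improve the exponent of [6] for every $p>0$ on fixed sequences, and for every $p<2$ in reactive environments. Our bounds are also matched class by class. Work on oracle efficiency for finite classes, such as [13], is complementary.

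We use several established tools: sequential fat-shattering and the associated expert constructions [1, 14], Exp4 [15], inverse-gap exploration [16, 17], and defensive forecasting [18]. Drawing a random level of approximation is familiar from unbiased simulation [19]. The new ingredients are the convex decomposition of policies, the localized dimension and its analysis, and the lower bounds that exploit censoring.

## 3 Problem Setting

**The data.** In round $t=1,\dots,T$, with $T\ge2$, an applicant arrives with features $x_t\in\mathcal X$ and a hidden outcome $y_t\in[-1,1]$. For a bank, $y_t$ is the profit from granting the loan. The learner sees $x_t$ and chooses $a_t\in\{0,1\}$, possibly at random. It earns $a_ty_t$, and observes $y_t$ only if $a_t=1$.

**The benchmark.** A policy $f:\mathcal X\to[0,1]$ specifies an admission probability. The regret against a nonempty class $\mathcal F$ is
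$$
\mathrm{Reg}_T=\sup_{f\in\mathcal F}\sum_{t=1}^T f(x_t)y_t-\sum_{t=1}^T a_ty_t .
$$
When $y_t\in\{\pm1\}$, this is the excess 0-1 loss, including all errors made while exploring. All our lower bounds use such outcomes. The learner's own rule need not belong to $\mathcal F$.

**Three arrival models.** Arrivals are *IID* if they are drawn independently from one unknown distribution. They are *oblivious* if the sequence is arbitrary but chosen in advance. They are *reactive* (an adaptive adversary) if $(x_t,y_t)$ may depend on $a_1,\dots,a_{t-1}$. The corresponding minimax values of $\mathbb E\,\mathrm{Reg}_T$ are
$$V_T^{\rm iid}\le V_T^{\rm obl}\le V_T^{\rm re}.$$
We write $V_T^{\rm full}$ for the oblivious value when every outcome is revealed.

**Complexity measures.** Consider a complete binary tree whose internal nodes carry a point $x$ and a *witness* $s\in[0,1]$. It is *$\alpha$-shattered* if, for every path $\sigma\in\{\pm1\}^k$ through nodes $(x_i,s_i)$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-s_i)\ge\alpha$ for all $i$.

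**Definition 1.** Let $d(\alpha,u)$ be the supremum of the depths of $\alpha$-shattered trees whose witnesses are all at most $u$. Then $d(\alpha)=d(\alpha,1)$ is the sequential fat-shattering dimension. Define
$$
\Phi_T=\sup_{0<\alpha\le1}\alpha\sqrt{T\min\{d(\alpha),T\}},\qquad
\Psi_T=\sup_{0<\alpha\le u\le1}\alpha\sqrt{T\min\Big\{\frac{d(\alpha,u)}{u},\,T\Big\}} .
$$

For IID arrivals we use the worst-case Rademacher complexity
$$\mathfrak R_T=\sup_\mu\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\sigma_tf(X_t),$$
where the $X_t\sim\mu$ and the fair signs $\sigma_t$ are independent.

Throughout, $c$ and $C$ are positive absolute constants, and $\mathrm{clip}_I$ is projection onto an interval $I$. We assume the usual measurability of suprema and selections. Proofs are in the Appendix.

## 4 Regret Bounds under Censored Feedback (Oblivious and IID Arrivals)

An *expert* is a rule that computes a number $v_t$ from $x_1,\dots,x_t$. We first state the known result for finitely many experts.

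**Fact 1 (Exp4 [15]; [20, Theorem 18.1]).** With $K$ actions, bandit feedback, oblivious rewards in $[0,1]$, and $N$ experts recommending distributions over actions, Exp4 has expected regret at most $\sqrt{2KT\log N}$.

Give admission the reward $(1+y_t)/2$ and rejection the known reward $1/2$. Fact 1 then bounds the censored regret against $N$ experts with values in $[0,1]$ by $4\sqrt{T\log N}$.

### 4.1 Bounds for arbitrary fixed sequences

The first lemma is a truncated form of the construction in [1, 14].

**Lemma 1 (Covering).** For $\alpha,u\in(0,1]$, there is a set $\mathcal V(\alpha,u)$ of experts with
$$\log|\mathcal V(\alpha,u)|\le\min\{d(\alpha,u),T\}\log(3T/\alpha)$$
such that, for every $f\in\mathcal F$ and $x_1,\dots,x_T$, some expert satisfies $|v_t-\min\{f(x_t),u\}|\le2\alpha$ for all $t$.

Ordinary chaining uses differences between successive approximations. Such differences are not admission probabilities, so they cannot be deployed. The next lemma replaces them with numbers in $[0,1]$.

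**Lemma 2 (Convex Chaining).** Let $w_j=2^{-j}$. Given real numbers $v_1,\dots,v_J$, put $l_0=0$ and
$$
g_j=\mathrm{clip}_{[0,1]}\Big(\frac{v_j-w_j/2-l_{j-1}}{w_j}\Big),\qquad l_j=l_{j-1}+w_jg_j .
$$
Then $g_j$ depends only on $v_1,\dots,v_j$, and for every $z\in[0,1]$,
$$
\Big|z-\sum_{j=1}^Jw_jg_j\Big|\le w_J+\sum_{j=1}^J2w_j\,\mathbf 1\{|z-v_j|>w_j/2\}.
$$

**The learning algorithm.** For $j\le J$, let $\mathcal V_j$ be a set of experts that tracks every $f\in\mathcal F$ within $w_j/2$ on every sequence. Applying Lemma 2 in each round turns every tuple in $\mathcal V_1\times\dots\times\mathcal V_j$ into an expert $g_j$. Before the first round, choose level $j$ with probability $w_j$, and run Exp4 on that level's experts for all $T$ rounds. With the remaining probability $w_J$, reject everyone.

**Theorem 1.** On oblivious arrivals, this learner satisfies
$$
\mathbb E\,\mathrm{Reg}_T\le 2^{-J}T+8\sum_{j=1}^J2^{-j}\sqrt{T\log|\mathcal V_j|}. \tag{1}
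$$
Moreover, for every class $\mathcal F$,
$$
\tfrac12\Phi_T\le V_T^{\rm full}\le V_T^{\rm obl}\le 1+C(\log T)^{3/2}\,\Phi_T .
$$

The right side of (1) is Dudley's entropy bound, with no additional term for censoring. It matters that the level is drawn only once. Using level $j$ on a $w_j$ fraction of the rounds would multiply its regret bound by $\sqrt{w_j}$. Using it on all rounds with probability $w_j$ multiplies the bound by $w_j$.

### 4.2 Generalization bounds for IID arrivals

Some simple classes, including thresholds, have infinite sequential dimension. For IID arrivals we instead build the covers from the features of earlier applicants. Lemma 2 tolerates their errors, since a failure at level $j$ costs only $2w_j$.

**Theorem 2.** For every class $\mathcal F$,
$$\mathfrak R_T\le V_T^{\rm iid}\le C(\log T)^2(1+\mathfrak R_T).$$
The lower bound also holds with full feedback.

Let $U(f)=\mathbb E[f(X)Y]$, and let $\hat f$ be the admission rule used in a uniformly random round. The learner's expected earnings equal $T\,\mathbb EU(\hat f)$, which gives the following.

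**Corollary 1.** The learner of Theorem 2 satisfies
$$\sup_{f\in\mathcal F}U(f)-\mathbb EU(\hat f)\le C(\log T)^2\,\frac{1+\mathfrak R_T}{T}.$$

Thus the classical Rademacher bound on excess risk survives censoring, up to logarithms. The same quantity bounds the net cost per applicant of collecting the data.

### 4.3 Can the logarithm or the expectation be removed?

**Theorem 3.** For every $d\ge40$, there is a binary class of Littlestone dimension at most $d+1$ such that, for all $T\ge Cd$,
$$V_T^{\rm iid}\ge c\sqrt{dT\log(T/d)}.$$

This class has $V_T^{\rm full}=O(\sqrt{dT})$ by [9]. Hence no constant-factor version of Theorem 1 holds, and the upper bound of [4] is tight in the worst case once $T\ge Cd^2$.

The learner in Theorem 1 balances frequent small losses against rare large gains. This cannot be avoided.

**Proposition 1.** For all large $T$, there is a class with $V_T^{\rm obl}=O(\sqrt T)$ such that every learner has $\mathbb P(\mathrm{Reg}_T\ge cT^{2/3})\ge1/3$ under some IID distribution.

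## 5 Regret Bounds under Censored Feedback (Reactive Arrivals)

A reactive environment can detect which level was drawn, so a different learner is needed. Fix an exploration parameter $\gamma>0$. After seeing $x_t$, the learner makes a forecast $m_t\in[-1,1]$ and admits with probability
$$
q_t=q(m_t),\qquad q(m)=\frac{\gamma}{\max\{\gamma,-m\}} .
$$
Applicants with forecast at least $-\gamma$ are always admitted. Checking the cases $m\ge-\gamma$ and $m<-\gamma$ gives, for every $z\in[0,1]$,
$$
(z-q(m))\,m\le\gamma-\frac{\gamma z}{q(m)} . \tag{2}
$$
The first term on the right is the cost of exploration. The negative term will absorb estimation error.

A *test* $i$ supplies in each round a continuous function $c_{i,t}:[-1,1]\to\mathbb R$, determined by $x_1,\dots,x_t$.

**Lemma 3 (Censored Forecasting).** Take finitely many tests, with weights $\pi_i>0$ summing to at most one. There is a forecasting rule such that, on reactive arrivals, with probability at least $1-\delta$, every test satisfies
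$$
\sum_tc_{i,t}(m_t)(y_t-m_t)\le10\sum_t\frac{c_{i,t}(m_t)^2}{q_t}+2\log\frac1{\pi_i}+\log\frac1\delta .
$$

The sum on the left includes the rounds whose outcomes were never observed. Applying the lemma to a chain of approximations at each height $u$ gives the upper bound below.

**Theorem 4.** Let $\delta\in(0,1)$ and $\ell=\log(2T/\delta)$. For every class $\mathcal F$ and every $\gamma>0$, there is a learner that, on reactive arrivals, satisfies
$$
\mathrm{Reg}_T\le C\Big(\gamma T+\ell^5\,\frac{\Psi_T^2+T}{\gamma T}\Big) \tag{3}
$$
with probability at least $1-\delta$. Moreover,
$$
c\,\Psi_T\le V_T^{\rm re}\le C(\log T)^{5/2}\big(\Psi_T+\sqrt T\big).
$$

If $\mathcal F$ contains two distinct policies, then $\Psi_T\ge c_{\mathcal F}\sqrt T$ for some $c_{\mathcal F}>0$. So $V_T^{\rm re}=\tilde\Theta(\Psi_T)$ for every fixed nontrivial class.

The two terms in (3) are the exploration cost and the estimation error. The lower bound shows that balancing them is optimal among all exploration strategies, up to logarithms. It uses an environment that redraws the hidden outcome whenever the learner observes it.

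## 6 When Does Censoring Hurt?

Suppose that $d(\alpha)=O(\alpha^{-p})$. Using $u\ge\alpha$ in Definition 1 gives
$$
\Phi_T=O\big(T^{\max\{1/2,\,1-1/p\}}\big),\qquad \Psi_T=O\big(T^{\max\{1/2,\,p/(p+1)\}}\big). \tag{4}
$$
Both orders are attained if also $d(\alpha,\alpha)=\Omega(\alpha^{-p})$ as $\alpha\to0$.

The table lists minimax regrets up to logarithms, as verified in Appendix A.9. In the last two rows, $w$ and $x$ range over the unit ball of an infinite-dimensional Hilbert space.

| Policy class | Full feedback | Censored, oblivious | Censored, reactive |
|---|---|---|---|
| Binary, Littlestone dimension $1\le d\le T$ | $\sqrt{dT}$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
| 1-Lipschitz on $[0,1]^p$ | $T^{\max\{1/2,1-1/p\}}$ | $T^{\max\{1/2,1-1/p\}}$ | $T^{p/(p+1)}$ |
| $\mathrm{clip}_{[0,1]}\langle w,x\rangle$ | $\sqrt T$ | $\sqrt T$ | $T^{2/3}$ |
| $(\mathrm{clip}_{[0,1]}\langle w,x\rangle)^2$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |

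The last two classes have the same full-feedback rate but different reactive rates. Rademacher complexity alone therefore cannot characterize the reactive problem.

## 7 Regret Bounds for Contextual Bandits

Now let $\Pi$ be a class of maps from $\mathcal X$ to distributions on $K\ge2$ actions. Rewards lie in $[0,1]$, and only the chosen action's reward is observed. Regret is again measured against the best policy in hindsight. Compute $\Phi$ and $\Psi$ for the scalar class $\{(x,a)\mapsto\pi(x)_a:\pi\in\Pi\}$.

**Theorem 5.** For every $\Pi$, the contextual bandit values satisfy
$$
\tfrac14\Phi_T\le V_T^{\rm full}\le V_T^{\rm obl}\le1+C\,(K\log(KT))^{3/2}\,\Phi_T,
$$
$$
c\,\Psi_T\le V_T^{\rm re}\le C(\log(KT))^{5/2}\big(\Psi_{KT}+\sqrt{KT}\big).
$$

Since $\Psi_{KT}\le K\Psi_T$, this determines both rates for every nontrivial class and fixed $K$. When $d(\alpha)=O(\alpha^{-p})$, the reactive bound is $\tilde O\big((KT)^{\max\{1/2,\,p/(p+1)\}}\big)$.

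## 8 Conclusion, Limitations and Future Work

When arrivals do not react to the learner, censoring costs at most logarithmic factors in expected regret, and sometimes it does cost such a factor. When they react, the cost can be polynomial. It is then determined by the richness of the class at small admission probabilities.

**Remaining gaps.** The worst-case logarithmic exponent in Theorem 1 lies between $1/2$ and $3/2$. Theorem 5 does not determine the dependence on $K$. Proposition 1 shows that high-probability regret on IID data is a different problem, which we have not characterized.

**Constrained and efficient learners.** Our learners enumerate covers and deploy rules outside $\mathcal F$. In particular, they compete with the best individually fair policy without being individually fair themselves. The cost of requiring computational efficiency, or of requiring deployed rules to lie in $\mathcal F$, is not addressed here.

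## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $d=d(\alpha,u)$, and assign $z\in[0,1]$ to bin $\lfloor z/(2\alpha)\rfloor$. There are at most $1+1/(2\alpha)$ bins. If $d\ge T$, use one expert for each sequence of $T$ bin midpoints.

Otherwise let $\mathcal G=\{\min\{f,u\}:f\in\mathcal F\}$. A tree $\alpha$-shattered by $\mathcal G$ has witnesses below $u$ and is also shattered by $\mathcal F$. So the sequential dimension of $\mathcal G$ at scale $\alpha$ is at most $d$.

Given a nonempty $G\subseteq\mathcal G$ and a point $x$, call a bin *full* if the functions in $G$ whose value at $x$ lies in that bin form a nonempty class with the same dimension as $G$. Two full bins must be adjacent. Otherwise a witness between them would join their trees into a deeper shattered tree. The full bins therefore lie in an interval of length $4\alpha$.

An expert starts with $G=\mathcal G$ and predicts the midpoint of this interval, or zero if there is no full bin. It is specified by a list of at most $d$ pairs (round, bin). In a listed round, it instead predicts the midpoint of the listed bin and restricts $G$ to that bin.

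Given $f$ and the sequence, list the true bin of $\min\{f(x_t),u\}$ whenever the default prediction would err by more than $2\alpha$. That bin is not full, so the dimension of $G$ drops. Thus $d$ entries suffice. The number of lists is at most $(1+T+T/(2\alpha))^d\le(3T/\alpha)^d$. ∎

### A.2 Proof of Lemma 2

The intervals $I_j=[l_j,l_j+w_j]$ are nested, and $I_0=[0,1]$. By definition, $l_j$ is the projection of $v_j-w_j/2$ onto $[l_{j-1},l_{j-1}+w_j]$. If $z\in I_{j-1}$ and $|z-v_j|\le w_j/2$, then
$$
l_j\le\max\{v_j-w_j/2,\ l_{j-1}\}\le z\le\min\{v_j+w_j/2,\ l_{j-1}+2w_j\}\le l_j+w_j,
$$
so $z\in I_j$.

If every $v_j$ is this accurate, then $|z-l_J|\le w_J$. If the first failure is at $j$, both $z$ and $l_J$ lie in $I_{j-1}$, which has length $2w_j$. ∎

### A.3 Proof of Theorem 1

*Upper bound.* Fix the sequence and $f\in\mathcal F$. Choose a tracking expert from each $\mathcal V_j$, and let $g_{j,t}$ be the resulting values. By Lemma 2,
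$$\sum_tf(x_t)y_t\le w_JT+\sum_jw_j\sum_tg_{j,t}y_t.$$
Let $H_i=\log|\mathcal V_i|$. Conditional on level $j$, the learner's expected earnings are at least
$$\sum_tg_{j,t}y_t-4\sqrt{T\textstyle\sum_{i\le j}H_i}.$$
The sequence does not depend on the level, so we may average with weights $w_j$. Subadditivity of the square root and $\sum_{j\ge i}w_j\le2w_i$ then give (1).

Now take $J=\lceil\log_2T\rceil$ and $\mathcal V_j=\mathcal V(w_j/4,1)$. By Lemma 1, each of the $J$ summands in (1) is at most $C\Phi_T\sqrt{\log T}$.

*Lower bound.* This is the standard block argument [1, 14]. Let $k=\min\{d(\alpha),T\}\ge1$ and $n=\lfloor T/k\rfloor$. Walk down an $\alpha$-shattered tree of depth $k$. At a node $(x,s)$, present $x$ for $n$ rounds with independent fair signs as outcomes. Let $S$ be their sum, and move in direction $\operatorname{sign}S$, breaking ties arbitrarily. Use fair signs in any remaining rounds. This random sequence is oblivious.

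Every learner earns zero in expectation, even with full feedback. The policy realizing the path earns at least $sS+\alpha|S|$ at each node, and zero in expectation afterwards. Khintchine's inequality gives $\mathbb E|S|\ge\sqrt{n/2}$. The expected regret is therefore at least $\alpha k\sqrt{n/2}\ge\frac\alpha2\sqrt{kT}$. ∎

### A.4 Proof of Theorem 2

For the lower bound, let the outcomes be fair signs independent of the features.

For the upper bound, symmetrization and contraction give
$$\mathbb E\sup_f\sum_tf(X_t)Y_t\le T\sup_fU(f)+2\mathfrak R_T.$$
It therefore suffices to compete with each fixed $f$.

*Covering numbers.* Let $\mathrm{fat}(\alpha)$ be the classical fat-shattering dimension, with margin $\alpha$ on each side. Put $k(\alpha)=\min\{\mathrm{fat}(\alpha),T\}$. Take $\mu$ uniform on $k(\alpha)$ shattered points. By its second and fourth moments, the sum of the signs at each point has expected absolute value at least $c\sqrt{T/k(\alpha)}$. Hence
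$$\alpha\sqrt{Tk(\alpha)}\le C\mathfrak R_T.$$

Let $J=\lceil\log_2T\rceil$. For $j\le J$, let $N_j$ be the largest sup-norm covering number of $\mathcal F$ at radius $w_j/16$ on $2T$ points. On $n$ points, the logarithm of the sup-norm covering number at radius $r$ is at most $C\min\{\mathrm{fat}(r/4),n\}\log^2(2n/r)$ [21; 22, Theorem 12.8]. Therefore
$$w_j\sqrt{T\log N_j}\le C\,\mathfrak R_T\log T. \tag{5}$$

*The learner.* Reject in round 1. For $n=1,2,4,\dots$, treat rounds $n+1,\dots,\min\{2n,T\}$ as an epoch. At its start, choose a cover $\mathcal V_j\subseteq\mathcal F$ of radius $w_j/8$ on $X_1,\dots,X_n$, with $|\mathcal V_j|\le N_j$. Run the algorithm of Section 4.1 with these covers and a newly drawn level.

*Failures of the covers.* Let $v_j\in\mathcal V_j$ approximate $f$ on the sample, and put $e_j=\mu(|f-v_j|>w_j/2)$. We claim that, for $\eta\ge8/n$,
$$\mathbb P(e_j>\eta)\le2N_j2^{-\eta n/2}.$$
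If $e_j>\eta$, then with probability at least $1/2$, a second sample of size $n$ contains at least $\eta n/2$ failure points. Fix a cover of radius $w_j/16$ on the combined sample, and replace $v_j$ by its representative $v'$. The set $\{|f-v'|>w_j/4\}$ misses the first sample and contains at least $\eta n/2$ points of the second. Under independent random swaps of paired points, this has probability at most $2^{-\eta n/2}$ for each $v'$. A union bound proves the claim.

Integrating the tail gives
$$n\,\mathbb Ee_j\le\min\{n,\ C+C\log N_j\}\le C+C\sqrt{n\log N_j}.$$

*Summing.* Repeat the argument for (1), now keeping the failure terms in Lemma 2. The expected regret against $f$ in the epoch is at most
$$
nw_J+\sum_j2w_j\,n\,\mathbb Ee_j+8\sum_jw_j\sqrt{n\log N_j}.
$$
By (5), this is at most $C+C\sqrt{n/T}\,(\log T)^2\mathfrak R_T$. Summing over epochs completes the proof. ∎

### A.5 Proof of Theorem 3

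*The class.* For an odd prime $p$ and $w\in\mathbb F_p^d$, define
$$h_w(z,b)=\mathbf 1\{\langle w,z\rangle=b\}\quad\text{on }\mathcal X_p=\mathbb F_p^d\times\mathbb F_p.$$
Take all these functions, extended by zero to the disjoint union of the $\mathcal X_p$.

Consider the full-feedback learner that predicts 1 only when earlier positive examples force it. On a realizable sequence, its first mistake identifies $p$, and each later mistake adds an independent linear equation for $w$. So the Littlestone dimension is at most $d+1$.

For uniform $X\in\mathcal X_p$, the variables $h_w(X)$, $w\in\mathbb F_p^d$, are pairwise independent with mean $1/p$.

*The distribution.* Put $k=(d/2)\log_3p$, and choose the smallest odd prime with $p^2k\ge10T$. For $T\ge Cd$, Bertrand's postulate gives $T/p\ge c\sqrt{dT\log(T/d)}$. Since $d\ge40$, we also have $10T^2\le p^6d^2\le p^{d/2}$.

Draw $w^*$ uniformly. Let the $X_t$ be uniform on $\mathcal X_p$, and let $Y_t\in\{\pm1\}$ satisfy
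$$\mathbb P(Y_t=1\mid X_t,w^*)=\tfrac14+\tfrac12h_{w^*}(X_t). \tag{6}$$
The policy $h_{w^*}$ earns $T/(2p)$ in expectation. With $n=\mathbb E\sum_ta_t$, the learner earns $\mathbb E\sum_ta_th_{w^*}(X_t)-n/2$.

*Before the target is located.* Let $\rho_t$ be the posterior of $w^*$ before round $t$. Call $w$ *light* at time $t$ if $\rho_t(w)\le T^{-2}$. Let $\tau$ be the first round at which $w^*$ is not light, with $\tau=T+1$ if there is none. Put $N=\sum_{t<\tau}a_th_{w^*}(X_t)$.

Given the past, the variable $P_t=\sum_{w\text{ light}}\rho_t(w)h_w(X_t)$ has mean at most $1/p$. By pairwise independence, its variance is at most $T^{-2}$. Thus $\mathbb E(P_t-1/p)_+\le1/T$, and
$$\mathbb EN\le\sum_t\mathbb E[a_tP_t]\le n/p+1.$$

*The chance of locating it.* Relative to outcomes with $\mathbb P(Y=1)=1/4$ everywhere, the likelihood ratio of $w$ is
$$L_t(w)=\prod_{s<t}3^{a_sh_w(X_s)Y_s}.$$
Let $\bar L_t$ be its average over $w$, so that $\rho_t(w)=p^{-d}L_t(w)/\bar L_t$. Under the mixture law, $1/\bar L_t$ is a nonnegative martingale of mean one. With probability at least $9/10$, it therefore never exceeds 10. On that event, $\tau\le T$ implies
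$$3^N\ge L_\tau(w^*)\ge\frac{p^d}{10T^2}\ge3^k.$$
Hence $\mathbb P(\tau\le T)\le1/10+\mathbb EN/k$.

*Conclusion.* The event $\{\tau\le t\}$ is determined by $w^*$ and the rounds before $t$. So the rounds from $\tau$ onward contribute at most $\mathbb P(\tau\le T)\,T/p$ to $\mathbb E\sum_ta_th_{w^*}(X_t)$. The learner's expected earnings are at most
$$
\Big(\frac np+1\Big)\Big(1+\frac T{pk}\Big)+\frac T{10p}-\frac n2 .
$$
The coefficient of $n$ is at most $\frac13+\frac1{10}-\frac12<0$, and $k\ge20$. The expected regret, averaged over $w^*$, is therefore at least $0.35\,T/p-1$. Some fixed $w^*$ attains this bound. ∎

### A.6 Proof of Proposition 1

Use the functions of A.5 with $p=3$ and $d=2\lfloor T^{2/3}/2\rfloor$. Let $\alpha=12T^{-1/3}$ and $\mathcal F=\{0\}\cup\{\alpha h_w:w\in\mathbb F_3^d\}$. With probability $\alpha$, run Exp4 on $\{0\}\cup\{h_w\}$, and otherwise reject everyone. This has expected regret $O(\alpha\sqrt{dT})=O(\sqrt T)$.

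Now fix any learner, and let $E$ be the event that it admits at least $d/2$ applicants. Under the null law $\mathbb P_0$, features are uniform and outcomes are independent signs with $\mathbb P_0(Y=1)=5/12$.

Suppose that $\mathbb P_0(E)\ge1/2$. The admitted outcomes form a random walk with drift $-1/6$. With probability $1-o(1)$, this walk stays below $-d/24$ from step $d/2$ onward. The regret against the zero policy is then at least $d/24$ with probability $1/2-o(1)$.

Otherwise, use (6) with uniform $w^*$. Each admission multiplies a posterior weight by at most 3. Until admission number $d/2$, all weights are thus at most $3^{-d/2}$. By pairwise independence, the predictive probability of $Y_t=1$ differs from $5/12$ by at most $3^{-d/4}$ on average over $X_t$. Coupling the two runs up to that admission gives
$$\mathbb P(E^c)\ge1/2-T3^{-d/4}.$$
On $E^c$ the learner earns at most $T^{2/3}/2$. The policy $\alpha h_{w^*}$ earns $(2+o(1))T^{2/3}$ with probability $1-o(1)$. Some fixed $w^*$ therefore gives the claim. ∎

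### A.7 Proof of Lemma 3

Let $b_{i,t}(m)$ be $c_{i,t}(m)$ clipped to $[-q(m)/4,\,q(m)/4]$. Start with $W_{i,0}=1$ and update
$$
W_{i,t}=W_{i,t-1}(1+z_{i,t}),\qquad z_{i,t}=b_{i,t}(m_t)\,\frac{a_t(y_t-m_t)}{q_t}.
$$
This uses only observed outcomes, and $|z_{i,t}|\le1/2$.

The function $S(m)=\sum_i\pi_iW_{i,t-1}b_{i,t}(m)$ is continuous. If $S(1)\ge0$, choose $m_t=1$. Otherwise, if $S(-1)\le0$, choose $m_t=-1$. In the remaining case, choose a zero of $S$. Then $S(m_t)(y-m_t)\le0$ for every $y\in[-1,1]$. So $\sum_i\pi_iW_{i,t}$ never increases, and $W_{i,T}\le1/\pi_i$.

Suppress the index $i$ and the argument $m_t$. Condition on the full past and on $(x_t,y_t)$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$,
$$\mathbb E\,(1+z_t)^{-1}\le\exp\big(-b_t(y_t-m_t)+8b_t^2/q_t\big).$$
It follows that
$$W_t^{-1}\exp\Big(\sum_{s\le t}\big[b_s(y_s-m_s)-8b_s^2/q_s\big]\Big)$$
is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$ its final value is at most $1/(\pi_i\delta)$ for every $i$. On this event,
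$$\sum_tb_t(y_t-m_t)\le8\sum_t\frac{c_t^2}{q_t}+2\log\frac1{\pi_i}+\log\frac1\delta.$$
Finally, $(c_t-b_t)(y_t-m_t)\le2(|c_t|-q_t/4)_+\le2c_t^2/q_t$. Adding these terms proves the lemma. ∎

### A.8 Proof of Theorem 4

**Upper bound.** Let $J=\lceil\log_2T\rceil$. Consider the heights $u\in\{1,\frac12,\dots,2^{-J+1}\}$ and, for each height, the scales $\alpha\in\{u/2,u/4,\dots,2^{-J}\}$. Let $B\le J^2$ be the number of pairs $(u,\alpha)$.

*Decomposing a policy.* Fix $f$ and the realized sequence, and write $f_t=f(x_t)$. Put $f_{u,t}=(\min\{f_t,u\}-u/2)_+$. Then
$$f_t=\sum_uf_{u,t}+\min\{f_t,2^{-J}\}.$$
For each pair, take a tracking expert $v\in\mathcal V(\alpha,u)$ and set $l_{u,\alpha,t}=(v_t-2\alpha-u/2)_+$. Also set $l_{u,u,t}=0$. In all cases,
$$0\le l_{u,\alpha,t}\le f_{u,t}\le l_{u,\alpha,t}+4\alpha.$$
The *links* $\phi_{u,\alpha,t}=l_{u,\alpha,t}-l_{u,2\alpha,t}$ therefore satisfy
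$$
|\phi_{u,\alpha,t}|\le8\alpha\,\mathbf 1\{f_t>u/2\},\qquad
\Big|f_t-\sum_{u,\alpha}\phi_{u,\alpha,t}\Big|\le\frac{5J}{T}. \tag{7}
$$

*The tests.* Call a pair *active* if $d(\alpha,u)\le uT$. For each active pair, form all possible links from the experts at scales $\alpha$ and $2\alpha$. This family is fixed in advance, and by Lemma 1 its log-size is at most $C\ell\,d(\alpha,u)$. For each such link $\phi$, include the test
$$c_t=\lambda\phi_t,\qquad\lambda=\frac{\gamma u}{1280B\alpha^2}.$$
Spread weight $1/(B+1)$ uniformly over each family. Give weight $1/(B+1)$ to one further test, $c_t(m)=-q(m)/\sqrt T$. Run Lemma 3 with confidence parameter $\delta/2$, and work on its good event.

*Bounding a link.* For an active pair, Definition 1 gives $\alpha^2d(\alpha,u)/u\le\Psi_T^2/T$. Also $\alpha^2/u\le1$. By (7), the link belonging to $f$ has $10\lambda\phi_t^2\le\gamma f_t/B$. Dividing the conclusion of Lemma 3 by $\lambda$ yields
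$$
\sum_t\phi_t(y_t-m_t)\le\frac\gamma B\sum_t\frac{f_t}{q_t}+CB\ell\,\frac{\Psi_T^2+T}{\gamma T}.
$$
For an inactive pair, $\alpha T\le\Psi_T$, so the left side is at most $16\Psi_T$. Summing over all pairs, we obtain simultaneously for all $f$,
$$
\sum_tf_t(y_t-m_t)\le\gamma\sum_t\frac{f_t}{q_t}+CB^2\ell\,\frac{\Psi_T^2+T}{\gamma T}+16B\Psi_T+10J. \tag{8}
$$

*Bounding the regret.* Write
$$(f_t-a_t)y_t=f_t(y_t-m_t)+(f_t-q_t)m_t+q_t(m_t-y_t)+(q_t-a_t)y_t.$$
By (2), the second terms sum to at most $\gamma T-\gamma\sum_tf_t/q_t$, which cancels the first term on the right of (8). The third terms sum to at most $C\ell\sqrt T$, by the extra test. The fourth terms obey the same bound with probability at least $1-\delta/2$, by Azuma's inequality. Thus
$$\mathrm{Reg}_T\le\gamma T+C\ell^5\,\frac{\Psi_T^2+T}{\gamma T}+C\ell^2(\Psi_T+\sqrt T).$$
The last term is absorbed by the first two, by the AM–GM inequality. This proves (3). Taking $\gamma=\ell^{5/2}(\Psi_T+\sqrt T)/T$ and $\delta=1/T$, and using $\mathrm{Reg}_T\le2T$, gives the bound on $V_T^{\rm re}$.

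**Lower bound.** Fix $\alpha\le u$ with $d=d(\alpha,u)\ge1$. If $u>1/2$, the corresponding term in $\Psi_T$ is at most $\sqrt2\,\Phi_T$, and Theorem 1 applies. So assume $u\le1/2$.

We use an elementary fact. There is $c_0\in(0,1]$ such that, if $Z$ is a sum of $N$ IID signs with mean in $[-\frac12,0]$, then
$$\mathbb E|a+Z|\ge c_0\sqrt N\quad\text{for every real }a. \tag{9}$$
Indeed, $\mathbb E|a+Z|\ge\frac12\mathbb E|Z-Z'|$ for an independent copy $Z'$. The difference has second moment at least $3N/2$ and fourth moment at most $CN^2$, so Hölder's inequality gives (9).

Set
$$
n=\min\Big\{T,\Big\lfloor\frac1{2u}\Big\rfloor\Big\},\quad M=\Big\lfloor\frac Tn\Big\rfloor,\quad k=\min\{d,M\},\quad r=\Big\lfloor\frac Mk\Big\rfloor,\quad\Delta=\frac{c_0\alpha n}{\sqrt r}\le\frac12 .
$$

*The environment.* Walk down an $\alpha$-shattered tree of depth $k$ with witnesses at most $u$. At a node $(x,s)$, play $r$ episodes. In each episode, draw a fresh sign $\sigma$ of mean $-\Delta$, and present $(x,\sigma)$ repeatedly until the learner admits once or $n$ rounds have passed. Let $S$ be the sum of all outcomes at the node, and move in direction $\operatorname{sign}S$. This takes at most $krn\le T$ rounds. Fill the remaining rounds with fair signs, which contribute zero in expectation.

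*Regret at one node.* The policy realizing the path earns at least $sS+\alpha|S|$ at this node. Condition on the history before the node, and let $N$ count its episodes with no admission.

The learner cannot see an episode's sign before the episode ends. So that sign is independent of the episode's length and of whether it ends in an admission. The learner's expected earnings at the node are therefore $-\Delta(r-\mathbb EN)$, and
$$\mathbb E[sS]\ge-u\Delta nr\ge-\Delta r/2.$$

Given the learner's actions and observations at the node, the $N$ unseen signs are still IID. Each enters $S$ with multiplicity $n$. By (9) and $N\le r$,
$$\alpha\,\mathbb E|S|\ge c_0\alpha n\,\mathbb E\sqrt N\ge\Delta\,\mathbb EN.$$
The expected regret at the node is thus at least
$$\Delta\,\mathbb EN-\Delta r/2+\Delta(r-\mathbb EN)=\Delta r/2.$$

*Summing.* Over the $k$ nodes, the expected regret is at least $k\Delta r/2\ge c\,\alpha n\sqrt{kM}$. Since $nM\ge T/2$ and $n\ge\min\{T,1/(4u)\}$,
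$$n^2kM\ge\tfrac18\,T\min\{d/u,T\}.$$
Taking the supremum over $\alpha$ and $u$ completes the proof. ∎

### A.9 The examples in Section 6

For a binary class, $d(\alpha,u)$ equals the Littlestone dimension when $\alpha\le\min\{u,1/2\}$, and is zero when $\alpha>1/2$.

For Lipschitz policies, a shattered tree of depth $k$ gives $2^k$ functions that are pairwise at least $2\alpha$ apart in sup norm. The classical entropy bound for Lipschitz functions then gives $d(\alpha)=O(\alpha^{-p})$. Conversely, every assignment of the values $0$ and $2\alpha$ to a grid of spacing $2\alpha$ extends to a 1-Lipschitz policy. So $d(\alpha,\alpha)=\Omega(\alpha^{-p})$.

A tree shattered by the clipped linear policies is also shattered by the linear functions. Averaging over a random path gives $\alpha k\le\mathbb E\|\sum_i\sigma_ix_i\|\le\sqrt k$, so $d(\alpha)\le\alpha^{-2}$. Orthonormal points give $d(\alpha,\alpha)\ge\lfloor1/(4\alpha^2)\rfloor$.

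For the squared policies, $\sqrt{s+\alpha}-\sqrt{s-\alpha}\ge\alpha/\sqrt u$ whenever $\alpha\le s\le u$. The preceding bound then gives $d(\alpha,u)\le4u/\alpha^2$, and so $\Psi_T\le2\sqrt T$. ∎

### A.10 Proof of Theorem 5

*Lower bounds.* Represent an applicant $((x,a),y)$ by the context $x$, with reward $(1+y)/2$ for action $a$ and reward $1/2$ for all other actions. Admit exactly when the bandit learner plays $a$. Its feedback can be simulated, and the censored regret is twice the bandit regret. The same reduction works with full feedback. Now apply Theorems 1 and 4.

*Oblivious upper bound.* Apply Lemma 1 to the length-$KT$ sequence $(x_1,1),\dots,(x_1,K),(x_2,1),\dots$, at scale $\alpha_j=w_j/(4K)$. In each round this gives vectors $v_j$ within $w_j/(2K)$ of $\pi(x_t)$ in every coordinate. Replace the recursion in Lemma 2 by $l_0=0$ and
$$
b_j=\Big(v_j-\frac{w_j}{2K}\mathbf 1-l_{j-1}\Big)_+,\qquad g_j=\frac{b_j}{\|b_j\|_1},\qquad l_j=l_{j-1}+w_jg_j,
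$$
where $g_j$ is uniform if $b_j=0$. Then $\|l_j\|_1=1-w_j$.

Suppose $l_{j-1}\le\pi(x_t)$ coordinatewise. Then $b_j\le\pi(x_t)-l_{j-1}$ and $\|b_j\|_1\ge w_{j-1}-w_j=w_j$. Hence $l_j\le\pi(x_t)$. By induction, $\pi(x_t)$ equals $\sum_jw_jg_j$ plus a nonnegative vector of mass $w_J$.

Draw a level as before, and play arbitrarily with the remaining probability. With $H_i$ the log-size of cover $i$, Fact 1 bounds the regret at level $j$ by $\sum_{i\le j}\min\{T,\sqrt{2KTH_i}\}$. For $J=\lceil\log_2T\rceil$, the total is at most
$$1+C\sqrt{K\log(KT)}\sum_{i\le J}w_i\sqrt{T\min\{d(\alpha_i),T\}}.$$
Each summand is at most $4K\Phi_T$, which gives the claim.

*Reactive upper bound.* Forecast a vector $m\in[0,1]^K$, and play action $a$ with probability $q_a=\gamma/(\nu-m_a)$. Here $\nu>\max_am_a$ is the unique normalizing value, and it is continuous in $m$. For every distribution $z$ on actions, (2) becomes
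$$\langle z-q,m\rangle=\gamma K-\gamma\sum_a z_a/q_a.$$

Tests are now vectors. In A.7, clip coordinate $a$ to $[-q_a/4,q_a/4]$. When action $A$ is played with reward $r_A$, multiply $W_i$ by $1+b_{i,A}(r_A-m_A)/q_A$.

Let $S(m)=\sum_i\pi_iW_ib_i(m)$. By Brouwer's theorem, choose $m$ equal to the projection of $m+S(m)$ onto $[0,1]^K$. Then $S_a(m)(r-m_a)\le0$ for every $a$ and every $r\in[0,1]$, so $\sum_i\pi_iW_i$ never increases. The supermartingale calculation in A.7 gives
$$
\sum_t\langle c_{i,t},r_t-m_t\rangle\le10\sum_{t,a}\frac{c_{i,t,a}^2}{q_{t,a}}+2\log\frac1{\pi_i}+\log\frac1\delta .
$$

Build the links of A.8 on the length-$KT$ sequence above. Inequality (8) then holds with $KT$ in place of $T$, and with sums over pairs $(t,a)$. Its first term is again cancelled by the negative term in the identity replacing (2). The test $-q(m)/\sqrt T$ controls $\sum_t\langle q_t,m_t-r_t\rangle$, and Azuma's inequality controls $\sum_t(\langle q_t,r_t\rangle-r_{t,A_t})$. This gives (3) with $KT$ in place of $T$. Optimizing $\gamma$ completes the proof. ∎
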